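# ON THE LIMITS OF A BREGMAN PROJECTION METHOD FOR NON-MONOTONE VARIATIONAL INEQUALITIES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far monotonicity can be relaxed in Gibali's subgradient extragradient method with Bregman projections. Let the feasible set be bounded, the mapping $C^1$ and Lipschitz, and the Bregman kernel smooth with condition number at most $\kappa$. Suppose that on every plane the divergence of the mapping is at least $\tau$ times the modulus of its curl. If $\tau>(\kappa-1)/(2\sqrt\kappa)$, then the residuals are square summable for all small step sizes. The iterates converge if, in addition, the set is compact and these divergences are bounded away from zero. No Minty solution is needed. For $\kappa>1$ and in dimension at least three, the constant cannot be lowered. We also prove a dichotomy for real analytic mappings in dimension at least three: with small step sizes, the residuals tend to zero for all smooth kernels, all compact convex sets and all constant shifts of the mapping if and only if the mapping is monotone or a gradient.

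2020 *Mathematics Subject Classification.* 47J20, 65K15, 90C33.

*Key words and phrases.* Variational inequalities, subgradient extragradient method, Bregman distance, non-monotone mappings, Bendixson criterion.

## 1. Introduction

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $\mathcal H$, and let $\mathcal F:\mathcal H\to\mathcal H$. The Variational Inequality (VI) asks for $x^*\in C$ with

$$\langle \mathcal F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$

We write $\mathrm{Sol}(\mathcal F,C)$ for the set of its solutions. Projection methods are well understood when $\mathcal F$ is monotone and when it is a gradient. The following problem is of neither kind.

**Example 1.1.** Let $C=[-1,1]^2$, $0<\omega\le1$ and $\mathcal F(x)=(-x_1-\omega x_2,\ \omega x_1+3x_2)$. The origin and the points $\pm(1,-\omega/3)$ solve (1.1). The divergence of $\mathcal F$ is $2$ and its curl is $2\omega$.

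An iteration of Korpelevich's extragradient method [8] uses two values of $\mathcal F$ and two projections onto $C$. Popov [15] saved one of the values, and Censor, Gibali and Reich [3] replaced one of the projections by a projection onto a half-space. Malitsky and Semenov [11] combined the two savings. Gibali [6], following also Semenov [17], extended the combined scheme to the Bregman distance of a function $f$, which we call the *kernel*. His method is recalled in Algorithm 3.1.

Theorem 3.7 of [6] gives weak convergence on solvable problems when $\mathcal F$ is monotone and $L$-Lipschitz and the step size is below $(\sqrt2-1)/L$. The kernel may be any $1$-strongly convex function with a weakly sequentially continuous gradient.

We show that this freedom in choosing $f$ limits how far monotonicity can be relaxed. We consider smooth kernels with $I\preceq\nabla^2f\preceq\kappa I$ (Definition 2.1), and we put

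$$\tau_\kappa:=\frac{\kappa-1}{2\sqrt\kappa}.\tag{1.2}$$

Our results are the following.

**(A)** Let $C$ be bounded and let $\mathcal F$ be $C^1$ with bounded derivative on $C$. Suppose that $\operatorname{div}\mathcal F\ge\tau|\operatorname{curl}\mathcal F|$ on every plane through every point of $C$, where $\tau>\tau_\kappa$. Then, for small step sizes, the residuals are square summable (Theorem 3.8). If $C$ is compact and the divergences are bounded away from zero, the iterates converge to a solution (Theorem 3.10). For the Euclidean kernel and a compact $C\subset\mathbb R^n$, it is enough that the two smallest eigenvalues of the symmetric part of $\mathcal F'$ have a positive sum on $C$.

**(B)** If $\dim\mathcal H\ge3$ and $0<\tau<\tau_\kappa$, then (A) fails for an affine mapping and a quadratic kernel, at all small step sizes (Theorem 4.3). The Euclidean method solves the same problem.

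**(C)** Let $\dim\mathcal H\ge3$ and let $\mathcal F$ be real analytic. With small step sizes, the residuals tend to zero for all smooth kernels, all compact convex sets and all shifts $\mathcal F-b$ if and only if $\mathcal F$ is monotone or a gradient (Theorem 4.5). Analyticity cannot be replaced by $C^\infty$ smoothness (Example 4.6).

Section 2 collects the tools. Section 3 states the method and proves (A). Section 4 proves (B) and (C), and Section 5 lists what remains open.

### 1.1. Relation to previous work

Convergence results for non-monotone VIs usually assume that there are $z\in C$ and $\rho\ge0$ with

$$\langle\xi,y-z\rangle\ge-\rho\|\xi\|^2\quad\text{for all }y\in C,\ \xi\in\mathcal F(y)+N_C(y),\tag{1.3}$$

where $N_C$ is the normal cone. The case $\rho=0$ is the Minty condition, which covers solvable pseudo-monotone problems. See Solodov and Svaiter [19] and, for Bregman distances, Dang and Lan [4] and Semenov [17]. Small positive values of $\rho$ give the weak Minty condition of Diakonikolas, Daskalakis and Jordan [5], developed further in [2, 14].

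Result (A) is not covered by this theory. Example 1.1 satisfies our hypothesis with $\tau=1/\omega$, but violates (1.3) for every $z$ and every $\rho$. For $z\ne0$, take $y=t\mathcal F^{-1}(z)$ and $\xi=tz$. For $z=0$, take $y=(1,-\omega/3)$ and $\xi=(-t,0)$. As $t\downarrow0$, the left side of (1.3) is negative of order $t$, while the right side is $O(t^2)$. Conversely, a rotation by a right angle is monotone and violates our hypothesis. Thus (A) complements the theorem of [6] and does not contain it.

The closest results come from differential equations. Smith [18] showed that bounded trajectories of $\dot x=-\mathcal F(x)$ in $\mathbb R^n$ converge under the eigenvalue condition in (A); see also Li and Muldowney [10]. These proofs use the closing lemma for smooth flows. In [9], Li and Muldowney exclude periodic orbits by shrinking a spanning surface of nearly least area, and we borrow this idea from them. We turn it into an inequality for arbitrary loops that involves the curl and the normal cone (Lemma 3.6). This lets us treat nonsmooth constraints, Bregman distances and discrete iterations, and it gives a rate.

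It is known that extragradient-type methods can cycle on non-monotone problems [7]. A linear, unconstrained precursor of (C) is due to Ostrowski and Schneider [13]: a matrix remains semistable under every positive definite scaling exactly when its symmetric part is semidefinite. On a compact set, however, an orbit may leave an unstable solution and converge to another one, so we need to construct an actual trap. The sufficiency half of (C) is standard. To our knowledge, (A), (B) and the necessity half of (C) are new.

## 2. Preliminaries

Throughout, $\dim\mathcal H\ge2$. The metric projection $P_C$ satisfies $\|P_Cw-P_Cw'\|^2\le\langle P_Cw-P_Cw',w-w'\rangle$. For $y\in C$ we have $y=P_Cw$ if and only if $w-y\in N_C(y)$.

The *residual* at $y\in C$ is

$$\operatorname{res}(y):=\operatorname{dist}\big(0,\mathcal F(y)+N_C(y)\big).$$

It vanishes exactly on $\mathrm{Sol}(\mathcal F,C)$, and

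$$\langle\mathcal F(y),y-x\rangle\le\operatorname{res}(y)\,\|y-x\|\quad\text{for all }x\in C.\tag{2.1}$$

**Definition 2.1.** For $\kappa\ge1$, the class $\mathcal K_\kappa$ consists of the $C^2$ functions $f:\mathcal H\to\mathbb R$ such that $I\preceq\nabla^2f\preceq\kappa I$ and $\nabla^2f$ is uniformly continuous on bounded sets. A *smooth kernel* is a member of some $\mathcal K_\kappa$.

The Bregman distance of $f$ is $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The Bregman projection $\Pi_S(x)$ minimizes $D_f(\cdot,x)$ over a nonempty closed convex set $S$. We abbreviate $\widetilde\Pi_S:=\Pi_S\circ(\nabla f)^{-1}$. Then

$$y=\widetilde\Pi_S(\xi)\iff y\in S\ \text{ and }\ \xi-\nabla f(y)\in N_S(y).\tag{2.2}$$

Since $N_S$ is monotone and $f$ is $1$-strongly convex, $\widetilde\Pi_S$ is nonexpansive.

We write $\|u\wedge v\|:=(\|u\|^2\|v\|^2-\langle u,v\rangle^2)^{1/2}$. This is a seminorm in each argument and is at most $\|u\|\|v\|$. The constant (1.2) enters through a form of the Kantorovich inequality.

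**Lemma 2.2.** *If $M$ is self-adjoint and $I\preceq M\preceq\kappa I$, then $\|Md\wedge d\|\le\tau_\kappa\langle Md,d\rangle$ for all $d\in\mathcal H$.*

*Proof.* From $(M-I)(\kappa I-M)\succeq0$ we get

$$2\sqrt\kappa\,\|Md\|\|d\|\le\|Md\|^2+\kappa\|d\|^2\le(\kappa+1)\langle Md,d\rangle.$$

Now use $(\kappa+1)^2/(4\kappa)-1=\tau_\kappa^2$. □

**Definition 2.3.** For orthonormal vectors $u,v$, the *planar divergence* and the *planar curl* of $\mathcal F$ at $x$ are

$$\begin{aligned}\operatorname{div}_{u,v}\mathcal F(x)&:=\langle\mathcal F'(x)u,u\rangle+\langle\mathcal F'(x)v,v\rangle,\\ \operatorname{curl}_{u,v}\mathcal F(x)&:=\langle\mathcal F'(x)u,v\rangle-\langle\mathcal F'(x)v,u\rangle.\end{aligned}$$

In $\mathbb R^n$, the least planar divergence at $x$ is the sum of the two smallest eigenvalues of the symmetric part of $\mathcal F'(x)$.

Lipschitz maps from an interval or a disc into $\mathcal H$ are differentiable almost everywhere [1, Chapter 6]. For a Lipschitz map $\sigma$ from a closed disc into $\mathcal H$, put

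$$\operatorname{Area}(\sigma):=\int\|\partial_1\sigma\wedge\partial_2\sigma\|.$$

This integral is invariant under smooth changes of variables.

**Lemma 2.4.** *Let $\sigma$ and $U$ be Lipschitz maps from the closed unit disc $\mathbb D$ into $\mathcal H$. Then*

1. $\operatorname{Area}(P_C\circ\sigma)\le\operatorname{Area}(\sigma)$;
2. $\displaystyle\oint_{\partial\mathbb D}\langle U,d\sigma\rangle=\int_{\mathbb D}\big(\langle\partial_1U,\partial_2\sigma\rangle-\langle\partial_2U,\partial_1\sigma\rangle\big)$.

*Proof.* Since $P_C$ is nonexpansive, the Gram matrix of the partial derivatives of $P_C\circ\sigma$ is dominated almost everywhere by that of $\sigma$. Their determinants are ordered in the same way, which gives (1). For (2), expand both maps in an orthonormal basis of a separable subspace containing their ranges. Apply Green's formula to each coordinate and sum by dominated convergence. □

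## 3. The algorithm

We write the method of [6] as follows.

**Algorithm 3.1.** Choose $y^0\in C$, $x^1\in\mathcal H$ and $\lambda>0$. For $k\ge1$ compute

$$\begin{cases}y^k=\widetilde\Pi_C\big(\nabla f(x^k)-\lambda\mathcal F(y^{k-1})\big),\\ \nu^k=\nabla f(x^k)-\lambda\mathcal F(y^{k-1})-\nabla f(y^k),\\ T_k=\{w\in\mathcal H\mid\langle\nu^k,w-y^k\rangle\le0\},\\ x^{k+1}=\widetilde\Pi_{T_k}\big(\nabla f(x^k)-\lambda\mathcal F(y^k)\big).\end{cases}\tag{3.1}$$

The choice $x^1=y^0$ corresponds to $y^{-1}=y^0$ in the notation of [6].

### 3.1. Convergence

We use three conditions.

**Condition 3.2.** The set $C$ is bounded and $\mathcal F$ is continuously differentiable. There are $L,B>0$ with $\|\mathcal F'\|\le L$ and $\|\mathcal F\|\le B$ on $C$.

**Condition 3.3.** The kernel $f$ belongs to $\mathcal K_\kappa$.

**Condition 3.4.** There is $\tau>0$ such that $\operatorname{div}_{u,v}\mathcal F(x)\ge\tau\,|\operatorname{curl}_{u,v}\mathcal F(x)|$ for all $x\in C$ and all orthonormal $u,v$.

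By (2.2), $\nu^k\in N_C(y^k)$. For $k\ge1$ we put

$$d^k:=y^k-y^{k-1},\qquad r^k:=\lambda\mathcal F(y^k)+\nu^k,\qquad M_k:=\int_0^1\nabla^2f(y^{k-1}+td^k)\,dt.$$

**Lemma 3.5.** *Under Conditions 3.2 and 3.3, for all $k\ge1$,*

$$\|x^{k+1}-y^k\|\le\lambda L\|d^k\|,\tag{3.2}$$

$$\|d^k\|\le\kappa\|x^k-y^{k-1}\|+\lambda\operatorname{res}(y^{k-1}),\tag{3.3}$$

$$\|r^k+M_kd^k\|\le\lambda L\|d^k\|+\kappa\|x^k-y^{k-1}\|.\tag{3.4}$$

*Proof.* Since $\nu^k\in N_{T_k}(y^k)$, we have $y^k=\widetilde\Pi_{T_k}(\nabla f(x^k)-\lambda\mathcal F(y^{k-1}))$. Nonexpansiveness gives (3.2). Similarly, $y^{k-1}=\widetilde\Pi_C(\nabla f(y^{k-1})+\lambda n)$ for every $n\in N_C(y^{k-1})$, which gives (3.3). Finally, (3.4) follows from

$$r^k+M_kd^k=\lambda\big(\mathcal F(y^k)-\mathcal F(y^{k-1})\big)+\nabla f(x^k)-\nabla f(y^{k-1}).\qquad\square$$

Suppose that $\kappa\lambda L\le1/4$. For $k\ge2$ the lemma yields

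$$\lambda\operatorname{res}(y^k)\le\|r^k\|\le(\kappa+1)\|d^k\|+\|d^{k-1}\|\tag{3.5}$$

and $\|d^k\|\le\frac14\|d^{k-1}\|+\lambda B$. Hence there is $k_0\ge1$ such that

$$\|d^k\|\le2\lambda B\quad\text{for all }k\ge k_0.\tag{3.6}$$

If $x^1=y^0$, we may take $k_0=1$, and (3.5) also holds for $k=1$ with $d^0:=0$.

There may be no solution to which the Bregman distance decreases. Instead, we attach a cost to paths. Let

$$R(w):=\lambda\mathcal F(P_Cw)+w-P_Cw$$

be Robinson's normal map [16]. For a Lipschitz path $w(t)$ in $\mathcal H$, put $y(t)=P_Cw(t)$ and $r(t)=R(w(t))$, and define

$$\operatorname{cost}(w):=\int\big(\tau\langle r,\dot y\rangle+\|r\wedge\dot y\|\big)\,dt.$$

The next lemma is the main tool.

**Lemma 3.6.** *Under Conditions 3.2 and 3.4, every closed Lipschitz path has nonnegative cost.*

*Proof.* Parametrize the path by $t\in\mathbb R/2\pi\mathbb Z$, and put $G=\lambda\mathcal F$ and $\nu=w-y$. Since $\langle\nu(t),y(s)-y(t)\rangle\le0$ for all $s$, we have $\langle\nu,\dot y\rangle=0$ almost everywhere. Therefore

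$$\Gamma:=\oint\langle r,\dot y\rangle\,dt=\oint\langle G(y),\dot y\rangle\,dt.$$

It suffices to show that $\tau|\Gamma|\le\oint\|r\wedge\dot y\|\,dt$.

Call a Lipschitz map $\sigma:\mathbb D\to\mathcal H$ a *filling* if $\sigma(e^{it})=y(t)$ for all $t$. A cone over $y$ is a filling, so the infimum $a$ of the areas of fillings is finite. For $0<h<1$, choose a filling $\sigma$ of area at most $a+h^2$. By Lemma 2.4(1), we may assume that it takes values in $C$. The constants in the terms $O(h^2)$ below do not depend on $\sigma$.

First we move the surface along $-G$. Consider a point at which $\sigma$ is differentiable, and put $A=G'(\sigma)$ and $j=\|\partial_1\sigma\wedge\partial_2\sigma\|$. If $j>0$, let $u,v$ be an orthonormal basis of the span of $\partial_1\sigma,\partial_2\sigma$. Then

$$\begin{aligned}\|(I-hA)\partial_1\sigma\wedge(I-hA)\partial_2\sigma\|&=j\,\|(I-hA)u\wedge(I-hA)v\|\\&\le\tfrac j2\big(\|(I-hA)u\|^2+\|(I-hA)v\|^2\big)\\&\le j\big(1+h^2\lambda^2L^2-h\operatorname{div}_{u,v}G(\sigma)\big)\\&\le j(1+h^2\lambda^2L^2)-h\tau\big|\langle A\partial_1\sigma,\partial_2\sigma\rangle-\langle A\partial_2\sigma,\partial_1\sigma\rangle\big|.\end{aligned}$$

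The last step uses Condition 3.4. If $j=0$, the first and last expressions both vanish. Integrating and applying Lemma 2.4(2) with $U=G\circ\sigma$, we obtain

$$\operatorname{Area}(\sigma-hG\circ\sigma)\le a-h\tau|\Gamma|+O(h^2).\tag{3.7}$$

Next we extend $\sigma-hG\circ\sigma$ to a Lipschitz map $\tilde\sigma$ on the disc of radius $1+h$ by

$$\tilde\sigma\big((1+s)e^{it}\big):=y(t)-hG(y(t))+s\,r(t),\qquad0\le s\le h.$$

On the annulus, the derivatives with respect to $s$ and $t$ are $r$ and $\dot y+O(h)$. So the annulus contributes the area $h\oint\|r\wedge\dot y\|\,dt+O(h^2)$.

The boundary curve of $\tilde\sigma$ is $y+h\nu$, and $P_C(y+h\nu)=y$. Hence $P_C\circ\tilde\sigma$, rescaled to $\mathbb D$, is again a filling. By Lemma 2.4(1) and (3.7),

$$a\le a-h\tau|\Gamma|+h\oint\|r\wedge\dot y\|\,dt+O(h^2).$$

Subtract $a$, divide by $h$ and let $h\downarrow0$. □

Put $w^k:=y^k+\nu^k$, so that $P_Cw^k=y^k$ and $R(w^k)=r^k$. We now estimate the cost of the polygonal path through these points.

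**Lemma 3.7.** *Assume Conditions 3.2 and 3.3, and let $\tau>\tau_\kappa$. There are $\varepsilon,c_1,c_2>0$, depending only on $\kappa$ and $\tau$, with $\varepsilon\le1/(4\kappa)$ and the following property. Suppose that*

$$\lambda L\le\varepsilon,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le\varepsilon\ \text{ whenever }x,y\in C,\ \|x-y\|\le2\lambda B.\tag{3.8}$$

*Then for $N>m>k_0$, the polygonal path through $w^m,\dots,w^N$ has cost at most*

$$-c_1\sum_{k=m+1}^N\|d^k\|^2+c_2\big(\|d^m\|^2+\|d^{m-1}\|^2\big).$$

*Proof.* Let $0<\varepsilon\le1/(4\kappa)$, to be fixed at the end. In this proof, implied constants depend only on $\kappa$ and $\tau$, and $k$ ranges over $m+1,\dots,N$. Put

$$\Sigma:=\sum_k\|d^k\|^2,\qquad\Sigma_0:=\|d^m\|^2+\|d^{m-1}\|^2,\qquad\ell_k:=\|d^k\|+\|d^{k-1}\|+\|d^{k-2}\|.$$

Then $\sum_k\ell_k^2=O(\Sigma+\Sigma_0)$.

*Step 1: the normals vary slowly on average.* Let $\delta^k:=\nu^k-\nu^{k-1}$. By (3.6) and (3.8), $\|M_k-M_{k-1}\|\le\varepsilon$. Applying (3.2) and (3.4) to $r^k$ and $r^{k-1}$, we get

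$$\delta^k=-M_k(d^k-d^{k-1})+O(\varepsilon\ell_k).\tag{3.9}$$

Taking the inner product with $2d^k$ gives

$$\begin{aligned}&2\langle\delta^k,d^k\rangle+\langle M_k(d^k-d^{k-1}),d^k-d^{k-1}\rangle\\&\qquad=\langle M_{k-1}d^{k-1},d^{k-1}\rangle-\langle M_kd^k,d^k\rangle+O(\varepsilon\ell_k^2).\end{aligned}$$

Both terms on the left are nonnegative, the first because $N_C$ is monotone. Define $\theta_k\ge0$ by $\theta_k^2:=\langle\delta^k,d^k\rangle+\|\delta^k\|^2$. Summing over $k$ and using (3.9) again, we find

$$\sum_k\theta_k^2=O(\varepsilon\Sigma+\Sigma_0).\tag{3.10}$$

*Step 2: the cost of one edge.* Let $w(t)=(1-t)w^{k-1}+tw^k$ for $0\le t\le1$. Then $\dot w=d^k+\delta^k$ and $\int_0^1\dot y\,dt=d^k$. The inequality for $P_C$ in Section 2 gives $\|\dot y\|^2\le\langle\dot y,\dot w\rangle$ almost everywhere. Hence

$$\int_0^1\|\dot y-d^k\|^2dt=\int_0^1\|\dot y\|^2dt-\|d^k\|^2\le\langle\delta^k,d^k\rangle\le\theta_k^2.\tag{3.11}$$

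Moreover, $\dot r=\lambda\mathcal F'(y)\dot y+\delta^k+(d^k-\dot y)$ and $r(1)=r^k$. By (3.2), (3.4) and (3.11),

$$\sup_t\|r(t)+M_kd^k\|=O(\theta_k+\varepsilon\ell_k).$$

So replacing $(r,\dot y)$ by $(-M_kd^k,d^k)$ changes the cost of the edge by

$$O\big((\theta_k+\varepsilon\ell_k)(\theta_k+\ell_k)\big)=O\big(\sqrt\varepsilon\,\ell_k^2+\theta_k^2/\sqrt\varepsilon\big).$$

After this replacement, Lemma 2.2 bounds the integrand:

$$-\tau\langle M_kd^k,d^k\rangle+\|M_kd^k\wedge d^k\|\le-(\tau-\tau_\kappa)\|d^k\|^2.$$

*Step 3: summation.* By (3.10), the total cost is at most

$$-(\tau-\tau_\kappa)\Sigma+O\big(\sqrt\varepsilon\,\Sigma+\Sigma_0/\sqrt\varepsilon\big).$$

For small enough $\varepsilon$, the claim follows with $c_1=(\tau-\tau_\kappa)/2$. □

**Theorem 3.8.** *Assume Conditions 3.2–3.4 with $\tau>\tau_\kappa$, and let $\lambda$ satisfy (3.8). Then every run of Algorithm 3.1 satisfies*

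$$\sum_k\|d^k\|^2<\infty\qquad\text{and}\qquad\sum_k\operatorname{res}(y^k)^2<\infty,$$

*and every strong cluster point of $\{y^k\}$ solves (1.1). If $x^1=y^0$, then*

$$\sum_{k=1}^\infty\operatorname{res}(y^k)^2\le c\,\frac{B\operatorname{diam}C}{\lambda},\tag{3.12}$$

*where $c$ depends only on $\kappa$ and $\tau$.*

*Proof.* Take $m=k_0+1$. Close the path of Lemma 3.7 by the segments from $w^N$ to $y^N$, from $y^N$ to $y^m$, and from $y^m$ to $w^m$. On the first and third segments $P_C$ is constant, so they cost nothing. The second lies in $C$, where $R=\lambda\mathcal F$, so it costs at most $(1+\tau)\lambda B\operatorname{diam}C$. Lemma 3.6 now gives

$$c_1\sum_{k=m+1}^N\|d^k\|^2\le(1+\tau)\lambda B\operatorname{diam}C+c_2\big(\|d^m\|^2+\|d^{m-1}\|^2\big).$$

Letting $N\to\infty$ and using (3.5) and (2.1), we obtain the first assertions.

If $x^1=y^0$, then $m=2$, and $\|d^k\|^2\le2\lambda B\operatorname{diam}C$ for $k=1,2$ by (3.6). So $\sum_{k\ge1}\|d^k\|^2$ is at most a constant depending on $\kappa,\tau$ times $\lambda B\operatorname{diam}C$. Now (3.5) gives (3.12). □

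**Remark 3.9.** Requirement (3.8) holds for all small $\lambda$. For quadratic kernels it reduces to $\lambda\le\varepsilon/L$. By (3.12), the least residual among the first $N$ iterates is $O(N^{-1/2})$, with no dependence on the dimension.

We turn to the convergence of the iterates. The solutions need not be isolated.

**Theorem 3.10.** *In the setting of Theorem 3.8, assume also that $C$ is compact, and that there is $\mu>0$ with $\operatorname{div}_{u,v}\mathcal F(x)\ge\mu$ for all $x\in C$ and all orthonormal $u,v$. Then $\{x^k\}$ and $\{y^k\}$ converge in norm to the same solution of (1.1).*

*Proof.* By (3.2), it suffices to treat $\{y^k\}$. Its set $\Omega$ of cluster points is nonempty and compact, and consists of solutions. It is connected because $d^k\to0$. Suppose that $\Omega$ has more than one point, and fix $\bar y\in\Omega$.

There is a unit vector $e$ such that $\langle\mathcal F'(\bar y)u,u\rangle\ge\frac\mu2\|u\|^2$ for all $u\perp e$. Indeed, take $e$ with $\langle\mathcal F'(\bar y)e,e\rangle<\mu/2$ if one exists, and any $e$ otherwise. By Young's inequality and the continuity of $\mathcal F'$, there are $c_3>0$ and an open ball $U$ around $\bar y$ such that

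$$\langle\mathcal F'(x)u,u\rangle\ge\tfrac\mu8\|u\|^2-c_3\langle e,u\rangle^2\qquad(x\in U,\ u\in\mathcal H).$$

For $y\in C\cap U$ and a solution $z\in U$, this and (2.1) give

$$\tfrac\mu8\|y-z\|^2\le\operatorname{res}(y)\|y-z\|+c_3\langle e,y-z\rangle^2.\tag{3.13}$$

In a compact connected metric space with more than one point, every nonempty open set contains a compact connected set with more than one point [12, Chapter V]. Let $\Omega'\subset\Omega\cap U$ be such a set. By (3.13), the map $z\mapsto\langle e,z\rangle$ is injective on $\Omega'$ and has a Lipschitz inverse $\zeta:J\to\Omega'$, where $J$ is a nondegenerate interval. Fix $z^*\in\zeta(\operatorname{int}J)$ and an open ball $W\subset U$ centered at $z^*$ such that $\langle e,y\rangle\in J$ for all $y\in W$.

For $y^k\in W$, put $z^k=\zeta(\langle e,y^k\rangle)$ and $\hat z^k=z^k-\lambda\mathcal F(z^k)$, so that $R(\hat z^k)=0$. By (3.13), $\|y^k-z^k\|\le8\|r^k\|/(\lambda\mu)$. Since $w^k=y^k-\lambda\mathcal F(y^k)+r^k$, we get $\|w^k-\hat z^k\|=O(\|r^k\|)$, with a constant independent of $k$. As $R$ is Lipschitz, the segment between $w^k$ and $\hat z^k$ costs $O(\|r^k\|^2)$ in either direction.

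Let $y^m,y^N\in W$ with $N>m>k_0$. Close the path of Lemma 3.7 by going from $w^N$ to $\hat z^N$, then along $\zeta-\lambda\mathcal F\circ\zeta$ to $\hat z^m$, and then to $w^m$. The middle part costs nothing, because $R$ vanishes on it. Apply Lemma 3.6 and (3.5), and let $N\to\infty$ through indices with $y^N\in W$. For the tails $a_m:=\sum_{k>m}\|d^k\|^2$ we obtain $a_m\le c_4(a_{m-2}-a_m)$, with $c_4$ independent of $m$. So there is $q\in(0,1)$ such that

$$a_m\le q^4a_{m-2}\quad\text{whenever }m>k_0\text{ and }y^m\in W.$$

If $n>k_0$ and $y^n,\dots,y^m\in W$, it follows that $\|d^{m+1}\|\le\sqrt{a_m}\le q^{m-n}\sqrt{a_{n-2}}$. Choose $n$ so that $\|y^n-z^*\|+\sqrt{a_{n-2}}/(1-q)$ is less than the radius of $W$. By induction, all later iterates stay in $W$ and their steps decay geometrically. Thus $\{y^k\}$ converges, which contradicts our assumption on $\Omega$. □

For the Euclidean method of Malitsky and Semenov, no assumption on the curl is needed.

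**Corollary 3.11.** *Let $C\subset\mathbb R^n$ be compact and convex, let $\mathcal F$ be $C^1$, and let $f=\frac12\|\cdot\|^2$. Suppose that at each point of $C$, the two smallest eigenvalues of the symmetric part of $\mathcal F'$ have a positive sum. Then, for all small $\lambda$, Algorithm 3.1 converges to a solution from every starting point.*

*Proof.* By compactness, the planar divergences are at least some $\mu>0$. The planar curls have modulus at most $2L$. So Condition 3.4 holds with $\tau=\mu/(2L)>0=\tau_1$. □

## 4. Counterexamples

We now show that $\tau_\kappa$ cannot be lowered, and we determine what survives when $\kappa$ is unrestricted.

**Definition 4.1.** Algorithm 3.1 is *trapped* if there is a nonempty compact set $\Lambda\subset C$ with $\inf_\Lambda\operatorname{res}>0$ such that, for all sufficiently small $\lambda$, the start $x^1=y^0\in\Lambda$ gives $y^k\in\Lambda$ for all $k$.

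In that case the iterates stay at a positive distance from the solution set. The following construction needs only the derivative of $\mathcal F$ at one point. It uses the curvature of the boundary of $C$ to adjust the symmetric part of that derivative.

**Theorem 4.2.** *Let $\dim\mathcal H\ge3$, let $\mathcal F$ be $C^1$, and let $\kappa\ge1$. Suppose that for some point $\bar x$ and some two-dimensional subspace $V$, the map $P_V\mathcal F'(\bar x)|_V$ has, in an orthonormal basis, the matrix*

$$A=\begin{pmatrix}s_1&-\omega\\ \omega&s_2\end{pmatrix},\qquad s_1\le s_2,\quad\omega>0,\quad\kappa s_1+s_2<0,\quad s_2<\sqrt\kappa\,\omega.\tag{4.1}$$

*Then there are $b\in\mathcal H$, a compact convex set $C$ and a quadratic $f\in\mathcal K_\kappa$ such that Algorithm 3.1, applied to $\mathcal F-b$, is trapped.*

*Proof.* We may assume that $\bar x=0$. Fix a unit vector $e\perp V$, and write points of $V\oplus\mathbb Re$ as $(p,h)$. Let $\mathcal F_V$ and $\mathcal F_e$ be the components of $\mathcal F-\mathcal F(0)$ along $V$ and $e$.

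*Step 1: a planar spiral.* By (4.1), $s_1<0$, and we can choose $g$ with $\max\{s_2,0\}<g<\min\{-\kappa s_1,\sqrt\kappa\,\omega\}$. Put

$$M=\begin{pmatrix}1&0\\0&\kappa\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad Q=\frac1\kappa\begin{pmatrix}\omega&g\\g&\kappa\omega\end{pmatrix}\succ0,$$

and, for $\epsilon>0$,

$$A_\epsilon:=M(JQ-\epsilon I)=\begin{pmatrix}-g/\kappa&-\omega\\ \omega&g\end{pmatrix}-\epsilon M.$$

Fix $\epsilon$ so small that the diagonal matrix $\Theta:=A_\epsilon-A$ is positive definite and $\langle A_\epsilon p,JQp\rangle>0$ for all $p\ne0$. Note also that $\langle M^{-1}A_\epsilon p,Qp\rangle=-\epsilon\langle Qp,p\rangle$.

The field $\Phi(p):=\mathcal F_V(p,0)+\Theta p$ equals $A_\epsilon p+o(\|p\|)$. Hence there are a small ellipse $E=\{p\in V\mid\langle Qp,p\rangle\le\rho^2\}$ and $\eta>0$ such that

$$\langle\Phi(p),JQp\rangle\ge\eta,\qquad\langle M^{-1}\Phi(p),Qp\rangle\le-\eta\qquad(p\in\partial E).\tag{4.2}$$

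*Step 2: the problem.* For a large $\beta>0$, let $\psi(p):=\langle\Theta p,p\rangle/(2\beta)$ and

$$C:=\{(p,h)\mid p\in E,\ \psi(p)\le h\le1\},\qquad\Lambda:=\{(p,\psi(p))\mid p\in\partial E\}.$$

Take $b:=\mathcal F(0)-\beta e$ and $f(x):=\frac12\langle(M\oplus I)x,x\rangle$. The set $C$ lies in the fixed compact set $E\times[0,1]$, on which $\|\mathcal F'\|\le L$ for some $L>0$. Implied constants below are independent of $\beta$, $\lambda$ and $k$.

Let $y=(p,h)\in C$ with $h<1$. By the Lagrange multiplier rule, the elements $\xi$ of $\mathcal F(y)-b+N_C(y)$ are the vectors whose components along $V$ and $e$ are

$$\xi_V=\mathcal F_V(y)+\alpha\Theta p+\gamma Qp,\qquad\xi_e=\mathcal F_e(y)+\beta(1-\alpha).$$

Here $\alpha,\gamma\ge0$, with $\alpha=0$ unless $h=\psi(p)$, and $\gamma=0$ unless $p\in\partial E$. The choice $\alpha=1$, $\gamma=0$ shows that $\operatorname{res}\le K$ on $\Lambda$, for a constant $K$ independent of $\beta$.

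Conversely, suppose that $\|\xi\|\le4\kappa K$. Then $\alpha=1+O(1/\beta)$, which is positive for large $\beta$. Therefore

$$h=\psi(p)\qquad\text{and}\qquad\xi_V=\Phi(p)+\gamma Qp+O(1/\beta).\tag{4.3}$$

For $y\in\Lambda$ and large $\beta$, (4.2) and (4.3) give $\langle\xi_V,JQp\rangle\ge\eta/2$. Thus $\inf_\Lambda\operatorname{res}>0$.

*Step 3: invariance.* Let $\kappa\lambda L\le1/2$ and write $y^k=(p^k,h^k)$. We prove by induction that

$$y^{k-1}\in\Lambda\qquad\text{and}\qquad\|x^k-y^{k-1}\|\le2\lambda^2LK.$$

This holds for $k=1$. If it holds for $k$, then (3.3) gives $\|d^k\|\le2\lambda K$, and (3.2) gives the second assertion for $k+1$. Also $h^k<1$ when $\beta$ is large and $\lambda$ is small.

By (3.4), the vector $\xi=r^k/\lambda$ satisfies $\|\xi\|\le4\kappa K$ and $\xi_V=-M(p^k-p^{k-1})/\lambda+O(\lambda)$. So (4.3) applies at $y^k$, and $h^k=\psi(p^k)$. If $p^k\notin\partial E$, then $\gamma=0$, and

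$$p^k-p^{k-1}=-\lambda M^{-1}\Phi(p^{k-1})+O(\lambda/\beta+\lambda^2).$$

By (4.2), for large $\beta$ and small $\lambda$ this implies

$$\langle Qp^k,p^k\rangle\ge\rho^2+2\langle Qp^{k-1},p^k-p^{k-1}\rangle\ge\rho^2+\lambda\eta,$$

which contradicts $p^k\in E$. Hence $y^k\in\Lambda$. □

**Theorem 4.3.** *Let $\dim\mathcal H\ge3$, $\kappa>1$ and $0<\tau<\tau_\kappa$. There are an affine mapping, a compact convex set and a quadratic kernel satisfying Conditions 3.2–3.4 for which Algorithm 3.1 is trapped. With the Euclidean kernel and small $\lambda$, the algorithm converges to a solution of the same problem.*

*Proof.* Take $\omega=1$. Choose $s_2$ slightly below $\sqrt\kappa$ and $s_1$ slightly below $-s_2/\kappa$. Then (4.1) holds, and we can arrange that $s_1+s_2\ge2\tau$, because $\sqrt\kappa-1/\sqrt\kappa=2\tau_\kappa$.

Let $\mathcal F=A\oplus s_2I$ on $V\oplus V^\perp$, and let $e_1$ be the first basis vector of $V$. For orthonormal $u,v$ we have $|\operatorname{curl}_{u,v}\mathcal F|\le2$ and

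$$\operatorname{div}_{u,v}\mathcal F=2s_2-(s_2-s_1)\big(\langle e_1,u\rangle^2+\langle e_1,v\rangle^2\big)\ge s_1+s_2\ge2\tau.$$

These bounds are unchanged when a constant is subtracted from $\mathcal F$. Theorem 4.2 gives the trap, and Theorem 3.10 with $\kappa=1$ gives the last assertion. □

To treat all kernels at once, we need two standard estimates. The first is a variant of [6, Lemma 3.5], and the second is the usual descent argument.

**Lemma 4.4.** *Assume Conditions 3.2 and 3.3, and let $\kappa\lambda L\le1/4$.*

1. *For each $z\in C$, the partial sums of $\sum_k\big(\lambda\langle\mathcal F(y^k),y^k-z\rangle+\frac18\|d^k\|^2\big)$ are bounded above.*
2. *Let $\nabla\phi$ be $L$-Lipschitz on $C$, and put $W_k:=\phi(y^k)+\frac{\kappa L}2\|d^k\|^2$. If $k\ge1$ and $\mathcal F(y^k)=\nabla\phi(y^k)$, then $W_{k+1}\le W_k-\frac1{2\lambda}\|d^{k+1}\|^2$.*

*Proof.* (1) By (2.2), $\nabla f(x^k)-\nabla f(x^{k+1})=\lambda\mathcal F(y^k)+t_k\nu^k$ with $t_k\ge0$. Since $\langle\nu^k,y^k-z\rangle\ge0$,

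$$\begin{aligned}\lambda\langle\mathcal F(y^k),y^k-z\rangle&\le\langle\nabla f(x^k)-\nabla f(x^{k+1}),y^k-z\rangle\\&=D_f(z,x^k)-D_f(z,x^{k+1})+D_f(y^k,x^{k+1})-D_f(y^k,x^k).\end{aligned}$$

For $k\ge2$, (3.2) gives

$$D_f(y^k,x^{k+1})\le\tfrac\kappa2\lambda^2L^2\|d^k\|^2,\qquad D_f(y^k,x^k)\ge\tfrac14\|d^k\|^2-\tfrac12\lambda^2L^2\|d^{k-1}\|^2.$$

Summing over $k$ proves the claim.

(2) Since $\langle\nu^{k+1},d^{k+1}\rangle\ge0$,

$$\lambda\langle\mathcal F(y^k),d^{k+1}\rangle\le\langle\nabla f(x^{k+1})-\nabla f(y^{k+1}),d^{k+1}\rangle\le\kappa\lambda L\|d^k\|\|d^{k+1}\|-\|d^{k+1}\|^2.$$

Combine this with $\phi(y^{k+1})\le\phi(y^k)+\langle\nabla\phi(y^k),d^{k+1}\rangle+\frac L2\|d^{k+1}\|^2$ and Young's inequality. □

**Theorem 4.5.** *Let $\dim\mathcal H\ge3$ and let $\mathcal F:\mathcal H\to\mathcal H$ be real analytic. The following are equivalent.*

**(i)** *For every $b\in\mathcal H$, every nonempty compact convex set $C$ and every smooth kernel, there is $\lambda_0>0$ such that every run of Algorithm 3.1 on $\mathcal F-b$ with $\lambda<\lambda_0$ satisfies $\operatorname{res}(y^k)\to0$.*

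**(ii)** *The mapping $\mathcal F$ is monotone or is a gradient.*

*If (ii) fails, the algorithm is trapped for some $b$, some $C$ and a quadratic kernel.*

*Proof.* Assume (ii). Both classes are invariant under shifts, so let $b=0$. Since $C$ is compact, Condition 3.2 holds, and a solution $z$ exists by Schauder's theorem. If $\mathcal F$ is monotone, then $\langle\mathcal F(y^k),y^k-z\rangle\ge0$, and Lemma 4.4(1) gives $d^k\to0$. If $\mathcal F$ is a gradient, Lemma 4.4(2) gives the same. Now (3.5) yields (i).

Assume that (ii) fails, and let $K(x)$ be the skew part of $\mathcal F'(x)$. Since $\mathcal F$ is not a gradient, $K$ is not identically zero. By analyticity, it is nonzero on a dense set. Since $\mathcal F$ is not monotone, the open set of points $x$ at which $\langle\mathcal F'(x)u,u\rangle<0$ for some $u$ is nonempty. Choose $\bar x$ in both sets.

The null space of $K(\bar x)$ has empty interior. So there is $u$ with $\langle\mathcal F'(\bar x)u,u\rangle<0$ and $K(\bar x)u\ne0$. Let $V$ be the span of $u$ and $K(\bar x)u$. In a suitable orthonormal basis, $P_V\mathcal F'(\bar x)|_V$ has the form of $A$ in (4.1), with $s_1\le s_2$, $s_1<0$ and $\omega>0$. The last two inequalities of (4.1) hold for large $\kappa$, so Theorem 4.2 applies. □

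For a mapping that is only $C^1$, the same proof shows that (i) forces $\mathcal F'(x)$ to be monotone or self-adjoint at each point $x$. The alternative may then change from point to point.

**Example 4.6.** Let $\mathcal F(x)=x+\nabla\varphi(x)+G(x)$, where $\varphi$ and $G$ are $C^\infty$ and are chosen as follows.

- The function $\varphi$ is supported in the unit ball, $\|\nabla\varphi\|\le1$, and $\nabla^2\varphi(0)=-2I$.
- The map $G$ is $\frac12$-Lipschitz, vanishes for $\|x\|\le11$, satisfies $\|G\|\le1$, and is not a gradient.

Then $\mathcal F$ is neither monotone nor a gradient, but it satisfies (i).

To see this, fix $b$, $C$, $f$ and a solution $z$, and write $t=\|y-z\|$ for $y\in C$. Suppose first that $\|z\|\ge3$. Then

$$\langle\mathcal F(y)-b,y-z\rangle\ge\langle\mathcal F(y)-\mathcal F(z),y-z\rangle\ge\tfrac12t^2-\|\nabla\varphi(y)\|\,t\ge0,$$

because $t\ge2$ wherever $\nabla\varphi(y)\ne0$. Lemma 4.4(1) gives $d^k\to0$.

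Now let $\|z\|<3$. Define $\phi$ by $\nabla\phi(y)=y+\nabla\varphi(y)-b$ and $\phi(z)=0$, and enlarge $L$ so that $\nabla\phi$ is $L$-Lipschitz on $C$. With $s=\langle\mathcal F(z)-b,y-z\rangle\ge0$, we have

$$|\phi(y)-s-\tfrac12t^2|\le2t,\qquad\langle\mathcal F(y)-b,y-z\rangle\ge s+t^2-3t.$$

Consequently

$$\tfrac12t^2-2t\le\phi(y)\le\langle\mathcal F(y)-b,y-z\rangle+\tfrac{25}2.$$

By Lemma 4.4(1), $\phi(y^k)\le13$ for infinitely many $k$. For small $\lambda$, (3.6) then gives $W_k\le14$ for some $k$. The bound $W_k\le14$ implies $\|y^k-z\|<8$, so $G(y^k)=0$. By induction, Lemma 4.4(2) applies at this step and at all later ones. Again $d^k\to0$, and (3.5) gives (i).

## 5. Conclusions

Outside the monotone class, the choice of kernel in the method of [6] affects whether it converges. On bounded sets and with small step sizes, a ratio of planar divergence to curl above $(\kappa-1)/(2\sqrt\kappa)$ makes the residuals vanish for every kernel in $\mathcal K_\kappa$. For $\kappa>1$ and in dimension at least three, no smaller constant has this property. In these dimensions, the only analytic mappings handled for all smooth kernels, compact sets and shifts are the monotone mappings and the gradients.

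We have not settled the borderline case $\tau=\tau_\kappa$ or the largest admissible step size. Also, Condition 3.4 has the best constant but is not necessary for an individual mapping. An exact description of the mappings handled by all kernels in one fixed class $\mathcal K_\kappa$ remains open.
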